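# How often can an MCMC algorithm resample from its past?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markov chain Monte Carlo samplers that may return to previously visited states, with the times and the states chosen by an arbitrary data-dependent rule. For every Harris ergodic chain on a standard Borel space and every nondecreasing budget $k_n\to\infty$, we give a necessary and sufficient condition for the weak law of large numbers for bounded functions to hold under all rules that make $O(k_n)$ returns in $n$ steps. We do the same for the functional central limit theorem, when the original chain satisfies one. Every geometrically ergodic chain tolerates $o(n^{1/2})$ returns for the first property and $o(n^{1/4})$ for the second, and neither order can be improved. For random walk Metropolis with Gaussian proposal and Gaussian target, the thresholds are $n^{3/4}$ and $n^{3/8}$. If that sampler resamples at the times $\lceil j^\alpha\rceil$, $1<\alpha<4/3$, with weights equal to any negative power of the target density, it escapes to infinity with positive probability.

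**Key words:** Markov chain Monte Carlo, resampling, restarts, drift conditions, law of large numbers, functional central limit theorem.

## 1 Introduction

A Markov chain Monte Carlo (MCMC) run leaves a record of states from which it can be restarted. Atchadé (2006) proposed to use this record. At fixed times $a_1<a_2<\cdots$, his sampler draws its next state uniformly from its own past. For geometrically ergodic kernels he gave conditions on the schedule under which the limit distribution is unchanged, and he recommended $a_j\approx j^{1.3}$.

The reasons for going back are usually found in the output. One wants to restart when the chain looks stuck, or from a region that looks underexplored, or according to importance weights. The analysis of uniform resampling relies on a linear recursion for the marginal laws, and none of these rules satisfies such a recursion. We therefore ask how much resampling a sampler can bear when nothing is assumed about the rule.

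We answer this for every Harris ergodic chain and for bounded functions. Theorem 2.1 gives a drift condition on the kernel that is necessary and sufficient for the weak law of large numbers to hold under all rules within a given budget. It does the same for the functional central limit theorem, provided the original chain has one. When the condition holds, the resampled path can be coupled with an ordinary path so that the two rarely differ.

The mechanism behind the condition is a ratchet. A restart from an extreme state can produce a still more extreme state, which is then available for the next restart. Each restart can multiply the probability of reaching a rare set by about a constant, and for chains with bounded-below transition probabilities this can be achieved (Theorem 2.2). For geometrically ergodic chains this yields the universal budgets $o(n^{1/2})$ and $o(n^{1/4})$ (Theorem 2.3). Under a spectral gap and a warm start it yields a dimension-free finite-sample bound (Theorem 2.4).

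We compute the exact threshold for several standard samplers. For the law of large numbers it ranges from $n$ down to $\log n$ (Theorem 4.1). For the Gaussian toy example of Atchadé (2006), the critical schedule is $a_j=j^{4/3}$. The recommended exponent $1.3$ lies just below it, and there even a slight tilt of the weights toward the tails lets the sampler escape to infinity with positive probability (Theorem 4.2). This does not contradict his results, which use equal weights on the sampler's own past.

Earlier work treats particular resampling laws. See Atchadé (2010), Andrieu et al. (2011) and Fort et al. (2011) for auxiliary chains, and Mailler and Uribe Bravo (2019) for random walks with relocations. Splitting methods such as that of Webber et al. (2020) allow data-dependent selection but correct it with weights, whereas our averages are unweighted. The closest work we know is on adaptive MCMC. Craiu et al. (2015) let an adversary control a chain with bounded jumps inside a bounded set. Chimisov et al. (2018) and Hofstadler et al. (2024) allow increasingly rare changes of the kernel, which do not move the state. Azarmehr et al. (2026) study rewinding as a way of identifying a hidden initial state.

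Several of our tools are borrowed. State-dependent mixing times and coupling over blocks come from the theory of adaptive MCMC (Roberts and Rosenthal, 2007). The recursion in Lemma 5.3 is a dynamic program of the kind used for hitting times with restarts by Dumitriu et al. (2003) and Janson and Peres (2012). That about $\log(1/q)$ restarts can reach an event of probability $q$ is the principle of multilevel splitting; see Guyader et al. (2011).

Section 2 contains the main results. Section 3 shows that much more resampling is safe when the states come from an auxiliary process. Section 4 treats examples, and Section 5 contains the proofs.

## 2 Resampling from the past

Let $P$ be a transition kernel on a standard Borel space $(\mathcal X,\mathcal B)$, with an invariant distribution $\pi$ that is not a point mass. Except in Theorem 2.4, the sampler starts from a fixed point $X_0=x_0$.

**Algorithm 2.1 (Resampling with an arbitrary rule).** At time $t\ge0$, do one of the following.

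1. Draw $X_{t+1}$ from $P(X_t,\cdot)$.
2. Choose $j\le t$ and set $X_{t+1}=X_j$.

The *rule* makes these choices as a measurable function of $X_0,\dots,X_t$ and of a random seed that is independent of the randomness used in the transitions. It may use full knowledge of $P$.

Let $N_n$ be the number of resampling steps among the first $n$ steps. A *budget* is a nondecreasing sequence of positive integers $k_n\to\infty$. A rule *respects* the budget if $N_n\le Lk_n$ for all $n$, for some nonrandom constant $L$. A rule that resamples at the times $a_j=\lceil j^\alpha\rceil$ respects the budget $\lceil n^{1/\alpha}\rceil$.

To see what can go wrong, take random walk Metropolis for the standard normal distribution, and always return to the state farthest from the origin. From distance $R$, an outward move occurs with probability of order $1/R$ and has size of order $1/R$. So $k$ resamplings push the record to $R\approx k^{1/3}$. The way back from the record takes of order $R$ steps, and about $k^{4/3}$ steps are spent in the tail altogether. This suggests that averages are spoiled once $k$ reaches $n^{3/4}$, which Theorem 4.1 confirms.

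### 2.1 Theoretical discussion

We write $(Y_t)$ for the plain chain with kernel $P$, $\Pr_x$ and $\mathbb E_x$ for its law and expectation from $x$, and $T_A=\min\{t\ge0:Y_t\in A\}$. The total variation distance $\|\cdot\|$ takes values in $[0,1]$. Put
$$S_n(f)=\sum_{t<n}\big(f(X_t)-\pi(f)\big).$$

We say that the law of large numbers (LLN) *survives* a budget if $S_n(f)/n\to0$ in probability for every bounded measurable $f$ and every rule that respects the budget. The functional central limit theorem (FCLT) *survives* if, for all such $f$ and rules, $(n^{-1/2}S_{\lfloor ns\rfloor}(f))_{0\le s\le1}$ converges in law to $\sigma(f)$ times a standard Brownian motion. Here $\sigma^2(f)\ge0$ is the asymptotic variance of the plain chain.

**Assumption (H):** *$\|P^t(x,\cdot)-\pi\|\to0$ for every $x$.*

Define the mixing time from $x$, and the set of slow states, by
$$m(x)=\min\{t\ge1:\|P^t(x,\cdot)-\pi\|\le1/4\},\qquad A(\lambda)=\{x:m(x)>\lambda\}.$$
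For an integer $\ell\ge1$, consider the drift condition
$$\mathbb E_x\Big[\max_{0\le t\le\ell}h(Y_t)\Big]\le h(x)+1\qquad\text{for all }x.\tag{1}$$
It controls the running maximum, since a rule may return to any point of the path. Set
$$D_\ell(A)=\sup\Big\{\inf_Ah-h(x_0):\ h\text{ is bounded, measurable and satisfies (1)}\Big\},$$
with $D_\ell(\emptyset)=\infty$. This quantity decreases as $A$ grows.

**Theorem 2.1.** *Assume (H). Let $(k_n)$ be a budget and $\ell_n=\lceil n/k_n\rceil$. Let either $r_n=n$ or $r_n=\sqrt n$. In the second case, assume that the plain chain from $x_0$ satisfies the FCLT for all bounded $f$. Then the following are equivalent.*

*(a) The LLN (if $r_n=n$), or the FCLT (if $r_n=\sqrt n$), survives the budget.*

*(b) For every rule that respects the budget there are couplings of $(X_t)_{t\le n}$ with the plain chain from $x_0$, one for each $n$, under which $r_n^{-1}\#\{t\le n:X_t\ne Y_t\}\to0$ in probability.*

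*(c) $k_n=o(r_n)$ and, for every $\varepsilon>0$,*
$$\frac1{k_n}D_{\ell_n}\big(A(\varepsilon r_n/k_n)\big)\longrightarrow\infty.\tag{2}$$

*If $r_n=n$, $k_n=\lceil n^{1/\alpha}\rceil$ with $\alpha>1$, and (c) fails, then the LLN fails for a rule that resamples exactly at the times $\lceil j^\alpha\rceil$.*

Thus, on polynomial schedules, the freedom to choose the resampling times does not change the condition for the LLN.

For a uniformly ergodic chain $m$ is bounded, and (c) reduces to $k_n=o(r_n)$. Conversely, the LLN can survive *all* budgets $k_n=o(n)$ only if $m$ is $\pi$-essentially bounded; see the end of Section 5.2.

The next result expresses $D_\ell$ through an ordinary hitting time. Call $P$ *$p$-elliptic* if $\mathcal X$ is countable and every nonzero $P(x,\{y\})$ with $y\ne x$ is at least $p>0$.

**Theorem 2.2.** *Let $u(x)=\mathbb E_x[e^{-T_A/\ell}]$. For every kernel,*
$$D_\ell(A)\ge\tfrac12\log\big(1/u(x_0)\big).$$
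*If $P$ is $p$-elliptic, then also*
$$D_\ell(A)\le\frac{21}p\Big(1+\log_2\big(1/u(x_0)\big)\Big).$$
*Consequently, when $k_n=o(r_n)$, condition (2) is implied by*
$$e^{ck_n}\Pr\nolimits_{x_0}\big(T_{A(\varepsilon r_n/k_n)}\le cn\big)\longrightarrow0\qquad\text{for every }c>0,\tag{3}$$
*and for elliptic kernels the two conditions are equivalent.*

We now specialize to geometric ergodicity, in the form used by Atchadé (2006).

**Assumption (A):** *There are $V:\mathcal X\to[1,\infty)$ with $\pi(V)<\infty$, $C<\infty$ and $\rho<1$ such that $|P^tf(x)-\pi(f)|\le C\rho^tV(x)$ whenever $|f|\le V$.*

Under (A) the plain chain satisfies the FCLT for bounded functions from every starting point (Meyn and Tweedie, 1993, Chapter 17).

**Theorem 2.3.** *Assume (A). If $k_n=o(n^{1/2})$, then $S_n(f)/n\to0$ almost surely for every bounded $f$ and every rule that respects the budget. If $k_n=o(n^{1/4})$, the FCLT survives.*

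Both orders are optimal, by Theorem 4.1 with $\beta=1$. There is also a finite-sample version, which needs no bound on $m$.

**Theorem 2.4.** *Suppose that $P-\pi$ has norm at most $e^{-1/\tau}$ on $L^2(\pi)$, where $\tau\ge1$, and that the law of $X_0$ is at most $W\pi$. For every rule with $N_n\le K$ and every $f$ with $|f|\le1$,*
$$\left|\,\mathbb E^{1/2}\Big[\Big(\frac{S_n(f)}n\Big)^2\Big]-\frac{\sigma(f)}{\sqrt n}\right|\le C\,\frac{\tau\,(K+1)\big(K+\log(2Wn)\big)}n,$$
*where $C$ is a universal constant.*

The bound is two-sided, so it limits both the benefit and the harm of resampling.

## 3 Resampling from an auxiliary process

Now let $(X^{(0)}_t)$ be a process on $\mathcal X$ that runs independently of the transitions of the sampler. Modify step 2 of Algorithm 2.1 so that it sets $X_{t+1}=X^{(0)}_j$ for some $j\le t$. The sampler no longer returns to its own past. The times and indices are still arbitrary, and may depend on both paths.

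### 3.1 Theoretical discussion

The sampler cannot now add to the pool from which it draws, so there is no ratchet.

**Theorem 3.1.** *Assume (A), and that $\sup_t\mathbb E[V(X_t^{(0)})^\delta]<\infty$ for some $\delta\in(0,1]$. Consider any rule for the modified algorithm that respects the budget $(k_n)$, and any bounded $f$. If $k_n=o(n/\log n)$, then $S_n(f)/n\to0$ almost surely. If $k_n=o(\sqrt n/\log n)$, the FCLT holds with variance $\sigma^2(f)$.*

Under these assumptions every schedule $\lceil j^\alpha\rceil$ with $\alpha>1$ gives a strong law, whatever the weights. For resampling from the sampler's own past, the same guarantee over all chains satisfying (A) requires $\alpha>2$.

## 4 Examples

### 4.1 Thresholds for standard samplers

We consider three families.

- *Gaussian autoregression:* $P(x,\cdot)=N(\phi x,1-\phi^2)$ with $0<\phi<1$. This is one coordinate of the Gibbs sampler for a correlated bivariate normal distribution.
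- *Random walk Metropolis (RWM) on $\mathbb R^d$:* the target density is proportional to $e^{-|x|^\beta}$ with $\beta\ge1$, and the proposal is $N(x,s^2I)$. The dimension $d$ and the scale $s>0$ are fixed.
- *Metropolis on $\{0,1,2,\dots\}$:* the proposals are $x\pm1$ with equal probabilities, and $x_0=0$.

**Theorem 4.1.** *In each case below, the property survives the budget $(k_n)$ if and only if $k_n$ is of smaller order than the entry in the table.*

| Sampler | LLN | FCLT |
|---|---|---|
| Any uniformly ergodic chain | $n$ | $\sqrt n$ |
| Gaussian autoregression | $n/\log\log n$ | $\sqrt n/\log\log n$ |
| RWM, $\beta\ge1$ | $n^{1-1/(2\beta)}$ | $n^{1/2-1/(4\beta)}$ |
| Metropolis, $\pi(x)\propto e^{-x^\beta}$, $0<\beta<1$ | $n^{\beta/2}$ | $n^{\beta/4}$ |
| Metropolis, $\pi(x)\propto(1+x)^{-\beta}$, $\beta>1$ | $\log n$ | $\log n$ (for $\beta>3$) |

### 4.2 Importance-resampling from the past

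The rules used to prove Theorem 2.1 are designed to do harm. For RWM, ordinary weighted resampling already fails at the same critical exponent.

**Theorem 4.2.** *Run the RWM above with resampling at the times $a_j=\lceil j^\alpha\rceil$. Draw $X_{a_j}$ from $X_0,\dots,X_{a_j-1}$ with weights $\pi(X_t)^{-\gamma}$, where $\pi$ denotes the target density and $\gamma>0$ is arbitrary. Let $\alpha_c=2\beta/(2\beta-1)$.*

*(i) If $\alpha>\alpha_c$, then $S_n(f)/n\to0$ in probability for every bounded $f$.*

*(ii) If $1<\alpha<\alpha_c$, then $|X_t|\to\infty$ with positive probability. If instead one always returns to a past state of lowest density, this happens almost surely.*

For a standard normal target, $\alpha_c=4/3$. The probability in (ii) may be very small when $\gamma$ is small, and we do not estimate it.

## 5 Proofs of the theorems

Constants $c,C>0$ may change from line to line. The seed is included in the initial $\sigma$-field, so the decision taken at time $t$ is known at time $t$.

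### 5.1 Three lemmas

The first lemma allows jumps to arbitrary states, so it also covers Section 3.

**Lemma 5.1.** *Suppose that at most $K$ of the first $n$ steps are jumps and the others are transitions of $P$. Let $\lambda\ge1$ and $j\ge\max(K,1)$ be integers. There is a coupling with the plain chain from $x_0$ such that*
$$\Pr\big(\mathcal G\cap\{H\ge5\lambda j\}\big)\le e^{-j/2},$$
*where $H=\#\{t\le n:X_t\ne Y_t\}$ and $\mathcal G$ is the event that neither process visits $A(\lambda)$ by time $n$.*

*Proof.* Divide time into blocks of $\lambda$ steps. At the start of a block, draw two $P$-paths of length $\lambda$ from the two current states. If these states are equal, use identical paths. Otherwise call the block *open*, couple the endpoints maximally, and fill in each path from its conditional law given its endpoints.

The chain $Y$ follows its path. The process $X$ follows its path until its first jump in the block, and uses fresh randomness for the rest of the block. Both processes have the correct laws.

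Call an open block *lucky* if the two drawn paths end at the same point. If both starting states lie outside $A(\lambda)$, their $\lambda$-step laws are within $1/2$ of each other. The block is then lucky with conditional probability at least $1/2$.

There must be a jump before the first lucky block, and another between the starts of any two successive lucky blocks. So at most $K$ lucky blocks start before time $n$. If $O$ open blocks start before time $n$, Hoeffding's inequality gives
$$\Pr(\mathcal G,\ O\ge4j)\le\Pr\big(\mathrm{Bin}(4j,\tfrac12)\le j\big)\le e^{-j/2}.$$
The processes can differ only in open blocks and in blocks that contain a jump. Hence $H\le\lambda(O+K)$. $\square$

**Lemma 5.2.** *Consider Algorithm 2.1 with $N_n\le K$.*

*(i) The probability of visiting $A$ by time $n$ is at most $(K+\lceil n/\ell\rceil)/D_\ell(A)$.*

*(ii) Let $v>0$ satisfy $Pv\le e^\eta v$ with $\eta\ge0$, and let $v(X_0)<\infty$. Then*
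$$\max_{t\le n}\log v(X_t)\le\log v(X_0)+\eta n+E_0+\dots+E_K,$$
*where $E_i\ge0$ and $\Pr(E_i>y\mid X_0,E_0,\dots,E_{i-1})\le e^{-y}$ for $y \ge 0$.*

*Proof.* (i) Let $h$ satisfy (1). Cut the path at the resampling times and at the multiples of $\ell$. This gives at most $K+\lceil n/\ell\rceil$ pieces. Each begins at a stopping time and is an initial part of a $P$-path of length $\ell$. At its first state, $h$ is at most the running maximum of $h$. By (1), each piece raises that maximum by at most $1$ in conditional expectation. Thus
$$\mathbb E\Big[\max_{t\le n}h(X_t)-h(x_0)\Big]\le K+\lceil n/\ell\rceil.$$
Apply Markov's inequality and optimize over $h$.

(ii) Cut only at the resampling times. On the $i$th piece, which starts at time $t_i$, the process $e^{-\eta s}v(X_{t_i+s})/v(X_{t_i})$, stopped at the end of the piece, is a nonnegative supermartingale. Let $E_i$ be the logarithm of its maximum, or $0$ if the piece does not exist. Ville's maximal inequality gives the tail bound. The piece raises the running maximum of $\log v$ by at most $E_i$ plus $\eta$ times its length. $\square$

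**Lemma 5.3.** *(i) Suppose $D_\ell(A)<\infty$. There is a measurable function $\kappa$ with the following property. Start from $z_0=x_0$, and let $z_{i+1}$ minimize $\kappa$ along a fresh $P$-path of length $\ell$ from $z_i$, with $z_i$ included. Then $N=\min\{i:z_i\in A\}$ satisfies $\mathbb E N\le D_\ell(A)$.*

*(ii) Let $B_0,\dots,B_J$ be sets with $x_0\in B_0$ and $B_J\subset A$. If $\Pr_x(T_{B_{j+1}}\le\ell)\ge p_j$ for all $x\in B_j$, then $D_\ell(A)\le\sum_{j<J}1/p_j$.*

*Proof.* (i) Put $\kappa_0=0$ and
$$\kappa_{j+1}(x)=\mathbf 1_{A^c}(x)\Big(1+\mathbb E_x\min_{0\le t\le\ell}\kappa_j(Y_t)\Big).$$
These functions are bounded and increase with $j$. Off $A$ we have $\mathbb E_x\min_t\kappa_j(Y_t)=\kappa_{j+1}(x)-1\ge\kappa_j(x)-1$, and on $A$ we have $\kappa_j=0$. So $-\kappa_j$ satisfies (1), and $\kappa_j(x_0)\le D_\ell(A)$.

The limit $\kappa$ is a fixed point of the recursion, by monotone convergence. Therefore $\mathbb E[\kappa(z_{i+1})\mid z_i]=\kappa(z_i)-1$ when $z_i\notin A$. Since $\kappa\ge0$, optional stopping gives $\mathbb E N\le\kappa(x_0)\le D_\ell(A)$.

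(ii) If $h$ satisfies (1) and $x\in B_j$, then $p_j(\inf_{B_{j+1}}h-h(x))\le1$. Hence $\inf_{B_{j+1}}h\le\inf_{B_j}h+1/p_j$. Sum over $j$. $\square$

### 5.2 Proof of Theorem 2.1

We drop the index $n$ from $k_n,\ell_n,r_n$.

**(c) implies (b).** Let $N_n\le Lk$ with $L$ an integer. Fix $\varepsilon>0$ and put $\lambda=\lfloor\varepsilon r/k\rfloor$, which tends to infinity. Since $\lceil n/\ell\rceil\le k$, Lemma 5.2(i), applied to both $X$ and $Y$, gives
$$\Pr(\mathcal G^c)\le\frac{2(L+1)k}{D_\ell(A(\varepsilon r/k))}\to0.$$
Lemma 5.1 with $j=Lk$ now gives $\Pr(H\ge5L\varepsilon r)\to0$. Let $\varepsilon$ tend to zero slowly enough with $n$.

**(b) implies (a).** Up to time $n$, the partial sums along the two paths differ by at most $2H\sup|f|$.

**(a) implies (c).** Suppose (c) fails. We construct a rule and a bounded $f$ such that, along a subsequence of $n$,
$$\Pr\big(|S_t(f)-S_s(f)|\ge cr\text{ for some }s<t\le Cn\text{ with }t-s\le Cr\big)\ge\tfrac13.\tag{4}$$
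For $r=n$ this contradicts the LLN, which for bounded $f$ implies $\max_{t\le Cn}|S_t(f)|/n\to0$ in probability. For $r=\sqrt n$ it contradicts convergence to a continuous process.

It suffices to describe one *episode*, which starts at time $n$, ends by time $Cn$, and uses $O(k)$ resamplings. Indeed, thin the subsequence so that the episodes are disjoint and $k_n$ at least doubles from one to the next. With no resampling between episodes, the resulting rule respects the budget.

*Case 1: $k\ge\delta r$ along a subsequence, for some $\delta\in(0,1)$.* Resample the current state $\lfloor\delta r\rfloor$ times in a row. Then (4) holds for $f=\mathbf 1_B$, for any $B$ with $0<\pi(B)<1$.

*Case 2: $k=o(r)$.* Then there are $\varepsilon\in(0,1]$ and an integer $L$ such that $D_\ell(A(\lambda))\le Lk$ along a subsequence, where $\lambda=\varepsilon r/k\to\infty$.

By Egorov's theorem there is a set $\Gamma$ with $\pi(\Gamma)\ge1/2$ on which the convergence in (H) is uniform. Choose $t_0$ with $\|P^{t_0}(x,\cdot)-\pi\|\le1/8$ on $\Gamma$. For $z\in A(\lambda)$, the strong Markov property gives
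$$\tfrac14<\|P^{\lfloor\lambda\rfloor}(z,\cdot)-\pi\|\le\Pr\nolimits_z(T_\Gamma>\lfloor\lambda\rfloor-t_0)+\tfrac18.$$
So for large $n$,
$$\Pr\nolimits_z(T_\Gamma>\lambda/2)\ge1/8\qquad\text{for all }z\in A(\lambda).\tag{5}$$

The episode begins by returning to $x_0$ and running the search of Lemma 5.3(i) for at most $2Lk$ rounds. This takes $O(n)$ steps, and finds a state $z\in A(\lambda)$ with probability at least $1/2$.

If it does, perform $k$ further rounds. Each returns to $z$ and runs $P$ until the chain enters $\Gamma$ or has made $\lceil\lambda/2\rceil$ steps. These rounds last at most $\varepsilon r$ steps in total. By (5), with probability tending to one they last at least $k\lambda/20=\varepsilon r/20$ steps. They contain at most $k=o(r)$ visits to $\Gamma$. This proves (4) for $f=\mathbf 1_\Gamma$.

**The fixed schedule.** Let $r=n$ and $k=\lceil n^{1/\alpha}\rceil$. Only Case 2 can occur. For large $n$ and $k\le j\le(2L+2)k$, the gaps $G_j=a_{j+1}-a_j$ satisfy $\ell+1\le G_j\le C\ell$. We can therefore run the search at the $2Lk$ scheduled times beginning with $a_k$. If it finds $z\in A(\lambda)$, return to $z$ at each of the next $k$ scheduled times. At all other scheduled times choose arbitrarily.

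Consider the sum of $\mathbf 1_\Gamma-\pi(\Gamma)$ over one of these $k$ gaps. By (5) and the uniform convergence on $\Gamma$, its conditional mean is at most
$$-\pi(\Gamma)\,\mathbb E_z\min(T_\Gamma,G_j)+o(\ell)\le-\lambda/32+o(\ell).$$
Given $z$, the $k$ sums are independent and bounded by $C\ell$. Their total has mean at most $-\varepsilon n/32+o(n)$ and variance $O(k\ell^2)=o(n^2)$. So (4) holds again. $\square$

Finally, suppose that $m$ is not $\pi$-essentially bounded. By Harris recurrence there are $\lambda_n\to\infty$, growing slowly, with $\Pr_{x_0}(T_{A(\lambda_n)}\le n)\ge1/2$. Take a budget with $n/\lambda_n\le k_n=o(n)$. Lemma 5.2(i) with $K=0$ gives $D_{\ell_n}(A(n/k_n))\le2k_n$, so the LLN does not survive it.

### 5.3 Proof of Theorem 2.2

We have $Pu=e^{1/\ell}u$ off $A$, and $Pu\le1=u$ on $A$. For $\delta>0$, apply Lemma 5.2(ii) to the plain chain, with $v=u+\delta$, $\eta=1/\ell$, $n=\ell$ and $K=0$. It shows that $h=\frac12\log(u+\delta)$ satisfies (1). Letting $\delta\to0$ gives the lower bound.

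Now let $P$ be $p$-elliptic. We may assume $u(x_0)>0$. Fix $x\notin A$ with $u(x)>0$, and let $S$ be the hitting time of $A\cup\{u\ge2u(x)\}$. Since $Y_S\ne Y_{S-1}$,
$$p\,u(Y_S)\le Pu(Y_{S-1})\le2e\,u(x).$$
Optional stopping at $S\wedge\ell$ for $e^{-t/\ell}u(Y_t)$ gives
$$u(x)\le\frac{2e}p\,u(x)\Pr\nolimits_x(S\le\ell)+\frac2e\,u(x).$$
Hence $\Pr_x(S\le\ell)\ge p/21$. Apply Lemma 5.3(ii) to the sets $B_j=A\cup\{u\ge2^ju(x_0)\}$, which equal $A$ once $2^ju(x_0)>1$.

For the last assertion, note that $n\le k_n\ell_n\le2n$ for large $n$. With $\ell=\ell_n$ this gives
$$e^{-ck_n}\Pr\nolimits_{x_0}(T_A\le cn)\le u(x_0)\le\Pr\nolimits_{x_0}(T_A\le cn)+e^{-ck_n/2}.$$
So (3) is equivalent to $k_n^{-1}\log(1/u(x_0))\to\infty$ for $A=A(\varepsilon r_n/k_n)$. $\square$

### 5.4 Proofs of Theorems 2.3 and 3.1

Assumption (A) gives
$$\sup_tP^tV\le CV,\qquad V\ge ce^{c\lambda}\text{ on }A(\lambda).\tag{6}$$
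It also gives $\mathbb E S_n(f)^2=O(n)$ for the plain chain and bounded $f$.

Suppose that for each $\varepsilon>0$ there are couplings with $\Pr(H>\varepsilon n)=O(1/n)$. Then $\Pr(|S_n(f)|>\varepsilon n)=O(1/n)$ for each $\varepsilon$ for the resampled process too. The Borel–Cantelli lemma along the squares, with the boundedness of $f$, then gives the strong law.

*Proof of Theorem 2.3.* By (6), $\Pr_{x_0}(T_{A(\lambda)}\le t)\le C(t+1)e^{-c\lambda}$. If $k_n=o(\sqrt{r_n})$, then $\varepsilon r_n/k_n$ is of larger order than $k_n+\log n$. So (3) holds, and Theorems 2.1 and 2.2 give the FCLT.

For the strong law, let $K=o(\sqrt n)$ bound $N_n$, and put $v=\sum_{j\ge0}e^{-j/n}P^jV$. Then $v\ge V$, $Pv\le e^{1/n}v$ and $v(x_0)\le Cn$. In Lemma 5.2(ii) each $e^{E_i/2}$ has conditional mean at most $2$. Hence
$$\Pr\Big(\max_{t\le n}\log V(X_t)>y\Big)\le C\,2^K\sqrt n\,e^{-y/2}.$$
The same bound holds for $Y$. Apply Lemma 5.1 with $\lambda=\lceil\sqrt n\rceil$ and $j=\lceil\varepsilon\sqrt n\rceil$. By (6), $\Pr(H>6\varepsilon n)\le e^{-c\sqrt n}$ for large $n$. $\square$

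*Proof of Theorem 3.1.* Include the auxiliary path in the seed. By Jensen's inequality and (6), $P^tV^\delta\le CV^\delta$. Summing over the time of the last jump gives, for $t\le n$,
$$\mathbb E V(X_t)^\delta\le CV(x_0)^\delta+Cn\,\mathbb E\max_{i\le n}V(X^{(0)}_i)^\delta\le Cn^2.$$
Take $\lambda=\lceil C'\log n\rceil$ with $C'$ large. Then $\Pr(\mathcal G^c)=O(n^{-2})$ by (6). Lemma 5.1 with $j=Lk_n+\lceil4\log n\rceil$ gives $H\le C(k_n+\log n)\log n$ with probability $1-O(n^{-2})$. Both assertions follow. $\square$

### 5.5 Proof of Theorem 2.4

All constants here are universal. By induction the law of each $X_t$ is absolutely continuous with respect to $\pi$, so $\pi$-null sets can be ignored.

Interpolation between $L^2$ and $L^\infty$ shows that $P^t-\pi$ has norm at most $2e^{-2t/(p\tau)}$ on $L^p(\pi)$, for $p\ge2$. So $Z=\sum_{t\ge0}(P^t-\pi)$ has norm at most $2p\tau$ on $L^p(\pi)$. Put
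$$\bar f=f-\pi(f),\qquad g=Zf,\qquad\varphi=g^2-(Pg)^2=\bar f\,(2g-\bar f),\qquad\psi=Z\varphi.$$
Then $g-Pg=\bar f$ and $\pi(\varphi)=\sigma^2(f)\le C\tau$.

The function $w=\tau+|g|+|\psi|^{1/2}$ has $L^p(\pi)$ norm at most $Cp\tau$ for every $p\ge2$. So $\Phi=e^{w/(C'\tau)}$ satisfies $\pi(\Phi)\le2$ for a large enough $C'$. The function $v=\sum_je^{-j/n}P^j\Phi$ satisfies $v\ge\Phi$, $Pv\le e^{1/n}v$ and $\mathbb Ev(X_0)\le4Wn$. Lemma 5.2(ii) and Minkowski's inequality give
$$B:=\mathbb E^{1/2}\Big[\max_{t\le n}w(X_t)^2\Big]\le C\tau\big(K+\log(2Wn)\big).$$

Let $\sum'$ denote summation over those $t<n$ at which the rule makes a transition of $P$. The sum $M=\sum'\big(g(X_{t+1})-Pg(X_t)\big)$ is a sum of martingale differences. Telescoping over the at most $K+1$ runs of consecutive transitions gives
$$|S_n(f)-M|\le C(K+1)\max_{t\le n}w(X_t).$$

With $\chi=g^2-\psi$ we have $Pg^2-(Pg)^2=\sigma^2(f)+P\chi-\chi$. Hence
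$$\mathbb EM^2=\sigma^2(f)\,\mathbb E(n-N_n)+\mathbb E\sum\nolimits'\big(\chi(X_{t+1})-\chi(X_t)\big).$$
Since $|\chi|\le w^2$, telescoping again gives $|\mathbb EM^2-n\sigma^2(f)|\le C(K+1)B^2$. It follows that
$$\big|\mathbb E^{1/2}[S_n(f)^2]-\sqrt n\,\sigma(f)\big|\le C(K+1)B.\qquad\square$$

### 5.6 Proof of Theorem 4.1

The first row is immediate from Theorem 2.1. In the other rows we may assume $k=o(r)$, so that $\lambda=\varepsilon r/k\to\infty$.

**Gaussian autoregression.** Assumption (A) holds. Since $P^t(x,\cdot)=N(\phi^tx,1-\phi^{2t})$, we have $m(x)\asymp\log|x|$ as $|x|\to\infty$.

Let $A_R=\{|x|\ge R\}$ with $R$ large. From any point outside $A_R$, the probability of entering it in one step lies between $e^{-CR^2}$ and $e^{-cR^2}$. So $h=\ell^{-1}e^{cR^2}\mathbf 1_{A_R}$ satisfies (1). Together with Lemma 5.3(ii), this gives
$$\ell^{-1}e^{cR^2}\le D_\ell(A_R)\le e^{CR^2}.$$
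The set $A(\lambda)$ lies between two sets $A_R$ with $\log R\asymp\lambda$. If $r/(k\log\log n)\to\infty$, the lower bound gives (2). If $r/k=O(\log\log n)$ along a subsequence, then $k\ge n^{1/3}$ there, while for small $\varepsilon$ the upper bound is $n^{o(1)}$. So (2) fails.

**Random walk Metropolis.** Write $U(x)=|x|^\beta$ and $b=2\beta-1$, and let $\xi$ be the proposed increment. The density of $|x+\xi|$ is bounded above uniformly in $x$. It is bounded below at every $y\ge1$ with $\big|y-|x|\big|\le2$.

*Drift and mixing time.* This computation is standard; compare Jarner and Hansen (2000). Let $V=e^{\delta U}$ with $0<\delta\le1/2$, and let $\Delta=U(x+\xi)-U(x)$. Then $PV(x)/V(x)-1=\mathbb E\,q(\Delta)$, where $q(y)=\min(1,e^{-y})(e^{\delta y}-1)$ is bounded. For $y>0$,
$$q(y)+q(-y)=-(1-e^{-\delta y})(1-e^{-(1-\delta)y})<0.$$
As $|x|\to\infty$, $\Delta$ converges in law to a symmetric variable on $[-\infty,\infty]\setminus\{0\}$. So $\limsup PV/V<1$. Compact sets are small, so (A) holds, and
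$$\sum_{t<\ell}P^tV(x)\le C\big(V(x)+\ell\big).\tag{7}$$
The same limit shows that $\mathbb E_x|Y_1|-|x|\le-c$ for large $|x|$. The chain thus reaches a fixed ball in mean time $O(|x|)$, and $m(x)\le C(1+|x|)$. On the other hand $\mathbb E_x|Y_t-x|\le Ct$. Hence $m(x)\asymp|x|$ as $|x|\to\infty$.

*Upper bound on $D_\ell$.* From a point with $j\le U<j+1$, one step lands in $\{j+1\le U\le j+2\}$ with probability at least
$$p_j=c\,(j+1)^{1/\beta-1}.\tag{8}$$
Lemma 5.3(ii) with $B_j=\{U\ge j\}$ gives $D_\ell(A_R)\le CR^b$ for $R\ge1$.

*Lower bound on $D_\ell$.* For $a\ge1$,
$$\int_a^\infty(y^b-a^b)\,e^{-(y^\beta-a^\beta)}\,dy\le C.\tag{9}$$
To see this, write $y=a+z$. Use $y^\beta-a^\beta\ge a^{\beta-1}z$ and $y^b-a^b\le b\,a^{2\beta-2}z(1+z)^{b-1}$, and take $a^{\beta-1}z$ as the new variable.

Let $R_0=(1+\delta^{-1}\log\ell)^{1/\beta}$ and $h(x)=(|x|\vee R_0)^b$. Fix $x$ and put $a=|x|\vee R_0$. Then
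$$\max_{t\le\ell}h(Y_t)-h(x)\le\sum_{t<\ell}\Big(|Y_{t+1}|^b-(a\vee|Y_t|)^b\Big)_+.$$
By the density bound and (9), the $t$th term has conditional mean at most
$$C\min\big(1,e^{U(Y_t)-a^\beta}\big)\le C\,V(Y_t)\,e^{-\delta a^\beta}.$$
Since $e^{\delta a^\beta}\ge\max(V(x),\ell)$, (7) shows that the sum has mean at most $C$. So $\min(h,R^b)/C$ satisfies (1). Altogether,
$$cR^b-C\log^2(2\ell)\le D_\ell(A_R)\le CR^b.$$

The set $A(\lambda)$ lies between two sets $A_R$ with $R\asymp\lambda$. So (2) forces $(r/k)^b/k\to\infty$, that is, $k=o(r^{1-1/(2\beta)})$. Conversely, this condition makes $\lambda$ at least a positive power of $n$. The logarithm is then negligible, and (2) follows.

**Metropolis on the integers.** Both chains are elliptic, so we use (3). Put $a=2-\beta$ for the first target and $a=2$ for the second. The mean increment at $x$ is asymptotic to $-(\beta/2)x^{1-a}$.

Taylor's formula shows that $x^a$ has drift at most $-c$ for large $x$; for the second target this uses $\beta>1$. So $\mathbb E_xT_0$ and $m(x)$ are $O(x^a)$. By Doob's inequality, the chain stays above $x/2$ for $cx^a$ steps with probability at least $3/4$ when $c$ is small. So $m(x)\asymp x^a$.

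For the first target, and for the second when $\beta>3$, we have $\sum_x\pi(x)\mathbb E_xT_0<\infty$. The return time to $0$ then has a finite second moment, and the plain FCLT holds by regeneration.

The set $A(\lambda)$ lies between two half-lines $\{x\ge R\}$ with $R\asymp\lambda^{1/a}$. For integers $t,R\ge1$,
$$\frac{\pi(R)}{t\,\pi(0)}\Pr\nolimits_R(T_0\le t)\le\Pr\nolimits_0(T_R\le t)\le\frac{Ct}{\sum_{y=1}^R1/\pi(y)}.$$
The left side follows from reversibility and $t\Pr_0(T_R\le t)\ge\sum_{j=1}^tP^j(0,\{R\})$. The right side is the gambler's ruin formula applied to at most $t$ excursions. For $t$ proportional to $n$ we have $\Pr_R(T_0\le t)\to1$, because $\lambda=o(n)$.

For the first target, the logarithm of the probability in (3) therefore lies between $-C\lambda^{\beta/(2-\beta)}-C\log n$ and $-c\lambda^{\beta/(2-\beta)}+C\log n$. So (3) holds if $k=o(r^{\beta/2})$, and fails if $k\ge\delta r^{\beta/2}$ along a subsequence.

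For the second target the probability is at least $n^{-C}$, so (3) forces $k=o(\log n)$. In that case the probability is at most $n^{1+o(1)}r^{-(\beta+1)/2}$. This is bounded by a negative power of $n$ when $r=n$ and $\beta>1$, and when $r=\sqrt n$ and $\beta>3$. So (3) holds. $\square$

### 5.7 Proof of Theorem 4.2

Part (i) follows from Theorem 4.1. For (ii), fix $\theta$ with $\alpha-1<\theta<1/b$. Write $\omega_t=e^{\gamma U(X_t)}$ and
$$R_j=\max_{t<a_j}|X_t|,\qquad\mu_j=\max_{t<a_j}\omega_t,\qquad\Omega_j=\sum_{t<a_j}\omega_t.$$

**Reduction to the growth of the record.** The $j$th draw has weight below $\mu_j/(a_jj^2)$ with probability at most $j^{-2}$. So almost surely $U(X_{a_j})\ge R_j^\beta-O(\log j)$. Almost surely the proposed increment at time $t$ is $O(\log t)$, so the sampler moves by $O(j^{\alpha-1}\log j)=o(j^\theta)$ between draws $j$ and $j+1$. Therefore $|X_t|\to\infty$ almost surely on the event
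$$R_j\ge(j/2)^\theta\quad\text{for all large }j.\tag{10}$$

This reduction also holds for the rule that returns to a state of lowest density. For that rule, (8) shows that the expected number of draws needed to reach radius $J^\theta$ is $O(J^{b\theta})$. Since $b\theta<1$, Markov's inequality and the Borel–Cantelli lemma along $J=2^i$ give (10) almost surely.

**The induction for the weighted rule.** Let $\eta=\frac12\min(1,1/\gamma)$ and
$$Q_j=\sum_{t<a_j}(\omega_t/\mu_j)^\eta.$$
This measures how many past states compete with the record. Fix a small $\varepsilon>0$. Call $J$ *good* if $R_J\ge J^\theta$ and $Q_J\le J^{1+\varepsilon}$. We claim that, given any history before time $a_J$ for which $J$ is good,
$$\Pr(2J\text{ is not good})\le CJ^{-\varepsilon}\log J\qquad\text{for large }J.\tag{11}$$
Any large fixed $J_0$ is good with positive probability, since the transition just before time $a_{J_0}$ can land arbitrarily far out. Summing (11) over $J=2^iJ_0$ then shows that (10) has positive probability. It remains to prove (11). All expectations below are conditional on the given history.

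*Step 1: the number of competitors.* Put
$$Q=Q_J+\sum_{J\le j<2J}\ \sum_{a_j\le t<a_{j+1}}(\omega_t/\mu_{j+1})^\eta,$$
so that $Q_{2J}\le Q$. We have $\omega_{a_j}\le\mu_j\le\mu_{j+1}$, and $\mu_j^\eta\ge a_{j+1}-a_j$ because $J$ is good and large. By (7) with $\delta=\gamma\eta$, each inner sum has mean at most $C$. Hence
$$\mathbb EQ\le CJ^{1+\varepsilon},\qquad\Pr(Q_{2J}>2J^{1+\varepsilon})\le CJ^{-\varepsilon}.$$

*Step 2: draws far below the record.* Let $F=J^{4\varepsilon}$. Call draw $j\in[J,2J)$ *light* if $\omega_{a_j}\le\mu_j/F$, and *heavy* otherwise.

Let $i\ge J$ be a stopping index, meaning that $\{i=j\}$ is determined by the history before time $a_j$. For $j\ge i$, let $c_j\ge1$ count the times $t<a_j$ with $\omega_t\ge\mu_i$, and let $I_j$ indicate that draw $j$ picks one of them. This has conditional probability at least $c_j\mu_i/\Omega_j$. When it happens, the drawn state joins the past, so $c_{j+1}>c_j$. Thus $\sum_{i\le j<2J}I_j/c_j\le1+\log J$, and
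$$\mathbb E\Big[\sum_{i\le j<2J}\frac1{\Omega_j}\ \Big|\ \text{history before }a_i\Big]\le\frac{1+\log J}{\mu_i}.\tag{12}$$

For each time $t$, let $i(t)$ be the first $j\ge J$ with $a_j>t$ and $\omega_t\le\mu_j/F$. A draw of the index $t$ is light exactly when it occurs at some $j\ge i(t)$. Draw $j$ picks $t$ with probability $\omega_t/\Omega_j$. By (12), the expected number of light draws is at most
$$(1+\log J)\,\mathbb E\sum_{t:\,i(t)<2J}\frac{\omega_t}{\mu_{i(t)}}\le(1+\log J)\,F^{-1/2}\,\mathbb EQ\le CJ^{1-\varepsilon}\log J.$$
Here we used $y\le F^{-1/2}y^\eta$ for $0\le y\le1/F$.

*Step 3: draws near the record.* Consider a heavy draw $j$ with $R_j<(2J)^\theta$. For large $J$, the drawn state has radius between $J^\theta/2$ and $(2J)^\theta$. Put $\Delta=\gamma^{-1}\log(2F)$. Before the next draw, the sampler raises $U$ by at least $\Delta$ with conditional probability at least
$$p=cF^{-C_1}J^{-(\beta-1)\theta},$$
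where $C_1$ does not depend on $\varepsilon$. For $\beta>1$, use one step that raises $U$ by between $\Delta$ and $\Delta+1$. For $\beta=1$, use $\lceil\Delta\rceil$ successive steps that each raise $U$ by between $1$ and $2$; these fit in the gap because $\Delta=O(\log J)$.

Each such success at least doubles the record weight. This can happen only $O(J^{\beta\theta})$ times before the record radius reaches $(2J)^\theta$. So the expected number of heavy draws with $R_j<(2J)^\theta$ is
$$O(J^{\beta\theta}/p)=O(J^{b\theta+4C_1\varepsilon})=O(J^{1-\varepsilon}),$$
provided $\varepsilon$ is small enough.

If $R_{2J}<(2J)^\theta$, each of the $J$ draws is counted in Step 2 or Step 3. By Markov's inequality this has probability $O(J^{-\varepsilon}\log J)$. Together with Step 1, this proves (11). $\square$

## References

Andrieu, C., Jasra, A., Doucet, A. and Del Moral, P. (2011). On nonlinear Markov chain Monte Carlo. *Bernoulli* **17**.

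Atchadé, Y. F. (2006). Resampling from the past to improve on MCMC algorithms. arXiv:math/0605452.

Atchadé, Y. F. (2010). A cautionary tale on the efficiency of some adaptive Monte Carlo schemes. *Ann. Appl. Probab.* **20**.

Azarmehr, A., Behnezhad, S., Ghafari, A. and Sudan, M. (2026). Markov chains with rewinding. arXiv:2602.16028.

Chimisov, C., Łatuszyński, K. and Roberts, G. O. (2018). Air Markov chain Monte Carlo. arXiv:1801.09309.

Craiu, R. V., Gray, L., Łatuszyński, K., Madras, N., Roberts, G. O. and Rosenthal, J. S. (2015). Stability of adversarial Markov chains, with an application to adaptive MCMC algorithms. *Ann. Appl. Probab.* **25**. arXiv:1403.3950.

Dumitriu, I., Tetali, P. and Winkler, P. (2003). On playing golf with two balls. *SIAM J. Discrete Math.* **16**.

Fort, G., Moulines, E. and Priouret, P. (2011). Convergence of adaptive and interacting Markov chain Monte Carlo algorithms. *Ann. Statist.* **39**.

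Guyader, A., Hengartner, N. and Matzner-Løber, E. (2011). Simulation and estimation of extreme quantiles and extreme probabilities. *Appl. Math. Optim.* **64**.

Hofstadler, J., Łatuszyński, K., Roberts, G. O. and Rudolf, D. (2024). Almost sure convergence rates of adaptive increasingly rare Markov chain Monte Carlo. arXiv:2402.12122.

Janson, S. and Peres, Y. (2012). Hitting times for random walks with restarts. *SIAM J. Discrete Math.* **26**.

Jarner, S. F. and Hansen, E. (2000). Geometric ergodicity of Metropolis algorithms. *Stochastic Process. Appl.* **85**.

Mailler, C. and Uribe Bravo, G. (2019). Random walks with preferential relocations and fading memory: a study through random recursive trees. *J. Stat. Mech. Theory Exp.*

Meyn, S. P. and Tweedie, R. L. (1993). *Markov Chains and Stochastic Stability.* Springer.

Roberts, G. O. and Rosenthal, J. S. (2007). Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *J. Appl. Probab.* **44**.

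Webber, R. J., Aristoff, D. and Simpson, G. (2020). A splitting method to reduce MCMC variance. arXiv:2011.13899.
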